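# The Price of Confidence in Online Adversarial MDPs with Off-Policy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study high-probability regret in adversarial Markov decision processes with known transitions, horizon $L$ and $T$ episodes, where the learner observes only the trajectories of a fixed, known *colleague*'s policy. Guarantees in this model depend on the per-step dissimilarity $d$ between comparator and colleague, and on a failure probability $\delta\le1/8$. We determine, up to universal constants, which such guarantees can hold on all MDPs, for regret levels between $L\sqrt T$ and a small constant fraction of $LT$. The main lower bound shows that the cost of confidence is paid again at *every doubling* of the regret level, and a pessimistic algorithm matches it.

When $\delta$ is given, the optimal regret against all comparators at once has order $L\sqrt{Td\,\ln d\,\ln(\ln d/\delta)}$ for large $d$ and $T$. Thus $\ln d$ and $\ln(1/\delta)$ multiply, whereas their sum suffices for i.i.d. rewards. When $\delta$ is not given, regret $\mathcal O(L\sqrt T\,d^{\alpha}\ln^{\nu}(1/\delta))$ is attainable if and only if $1/\alpha+1/\nu\le2$. In particular, linear dependence on the dissimilarity is optimal for exponential tails, and a previously stated sub-Gaussian bound is unattainable.

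## 1 Introduction

Adversarial Markov decision processes (MDPs) model control problems whose rewards change arbitrarily over time (Even-Dar et al., 2009; Zimin and Neu, 2013). Under *off-policy* feedback, the learner never sees its own rewards. It sees those of a colleague who follows a fixed policy $\pi_C$. The regret against a comparator $\pi^*$ should then reflect how often the colleague visits the places where $\pi^*$ goes.

Gabbianelli et al. (2023) introduced this feedback for bandits. Their expected regret is linear in a coverage ratio, or scales with its square root when the learner is tuned to one value of that ratio. Anonymous (2023) extended the model to MDPs and stated a high-probability bound of order $\mathcal D(\pi^*,\pi_C)\sqrt{T\ln(1/\delta)}$ for the algorithm P-REPS, where $\mathcal D$ is the corresponding dissimilarity. It is natural to ask how far the dependence on $\mathcal D$ and on $\delta$ can be improved.

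The two dependences cannot be optimized separately. To compete with a poorly covered policy, the learner must at some point follow it. If that policy then deteriorates, the colleague's data reveal the change slowly, and meanwhile the learner falls behind the well-covered policies. A high-probability guarantee must control this event however far the learner has already committed.

**Original contributions.** Let $d=\mathcal D/L$. We describe a guarantee by regret levels $B_1,B_2,\dots$, each twice the previous one. Level $j$ requires regret at most $LB_j$, with probability $1-\delta_j$, against all comparators with $d\le d_j$. Suppose that the transitions and the colleague are known, and that the levels lie between $\sqrt T$ and a small constant fraction of $T$. We show that the guarantee can be met on all MDPs if and only if, up to universal constants,

$$B_j^2\ \gtrsim\ T\,d_j\Big(\ln d_j+\sum_{k\le j}\ln\frac{k}{\delta_k}\Big)\qquad\text{for all }j.$$

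The new feature is the sum over all lower levels. Its terms $\ln(1/\delta_k)$ come from an oblivious adversary with two change points, and its terms $\ln k$ from an adaptive one.

We derive from this the optimal comparator-dependent rate at a given confidence, and show that it is strictly worse than for i.i.d. rewards. We also obtain the exact trade-off between the exponents of $d$ and $\ln(1/\delta)$ for algorithms that are not given $\delta$. The latter shows that Theorem 4.1 of Anonymous (2023) does not hold as stated.

**Paper structure.** Section 2 defines the model. Section 3 states the lower bounds, and Section 4 gives the matching algorithm. Section 5 derives the optimal rates, and Section 6 concludes. Related work is in Appendix A and all proofs are in Appendices B–D.

## 2 Problem Formulation

### 2.1 Adversarial Markov Decision Processes

An *instance* consists of a finite loop-free MDP and a colleague's policy $\pi_C$. The MDP has layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, action set $A$ and transition function $P$. The learner knows the instance and $T$. We index the non-terminal state-action pairs by $i$.

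In episode $t$, the adversary chooses rewards $r_t(i)\in[0,1]$ and the learner, possibly at random, chooses a policy $\pi_t$. A fresh trajectory is then drawn from $\pi_C$. The learner observes it together with the rewards along it.

The adversary may randomize and may use all past policies, rewards and trajectories. It is *oblivious* if it draws all rewards in advance. We write $\mathbb E_t$ for expectation given everything that precedes the colleague's trajectory in episode $t$.

### 2.2 Occupancy Measures

The occupancy measure $q^\pi(i)$ is the probability that $\pi$ visits $i$. These vectors form a polytope $\Delta(P)$, and each has total mass $L$. Write $q_t=q^{\pi_t}$ and $\mu=q^{\pi_C}$. The per-step dissimilarity and its sublevel sets are

$$d(u)=\frac1L\sum_i\frac{u(i)}{\mu(i)},\qquad \mathcal Q(d)=\{u\in\Delta(P):d(u)\le d\},$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. Thus $d(u)\ge1$, and the dissimilarity of Anonymous (2023) is $\mathcal D(\pi,\pi_C)=L\,d(q^\pi)$.

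### 2.3 Cumulative Regret

The regret against $u\in\Delta(P)$ is $R_T(u)=\sum_{t=1}^T\langle u-q_t,r_t\rangle$. It never exceeds $LT$.

**Definition 2.1 (Regret profile).** *A profile is a sequence $(B_j,d_j,\delta_j)_{j=1}^J$ with*

$$B_j=2^jB_0>0,\qquad 2\le d_1\le\dots\le d_J,\qquad \tfrac18\ge\delta_1\ge\dots\ge\delta_J>0.$$

*An algorithm meets the profile with slack $C$ on an instance if, for every adversary and every $j$,*

$$\mathbb P\big(\exists u\in\mathcal Q(d_j):R_T(u)>CLB_j\big)\le\delta_j.$$

*The cost of the profile is*

$$\Gamma=\max_{j\le J}\ \frac{Td_j}{B_j^2}\Big(\ln d_j+\sum_{k=1}^j\ln\frac k{\delta_k}\Big).\tag{1}$$

A single level describes an algorithm tuned to one dissimilarity and one confidence. Increasing $d_j$ asks for adaptation to the comparator, and decreasing $\delta_j$ asks for a light regret tail.

## 3 The Price of Confidence

### 3.1 Instances

For $d\ge2$ and an integer $1\le K\le d/2$, the instance $\mathcal M(d,K)$ has actions $0,\dots,K$. Each action at $x_0$ enters its own deterministic corridor leading to $x_L$. At $x_0$, the colleague plays each $a\ge1$ with probability $1/d$, and plays $0$ otherwise. Inside the corridors it plays $0$.

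Let $u_a$ be the occupancy measure of playing $a$ first and $0$ afterwards. Then $d(u_0)\le2$, and $d(u_a)=d$ for $a\ge1$.

### 3.2 Regret Lower Bounds

Throughout this section, $L\ge1$ is arbitrary, $C_0=15552$, and the levels $B_k=2^kB_0$ satisfy

$$\sqrt T\le B_1\le B_J\le10^{-6}\,T.\tag{2}$$

We have not optimized any constant.

**Theorem 3.1.** *Assume (2), and let $\delta_1,\dots,\delta_J\in(0,1)$. Suppose that an algorithm on $\mathcal M(d,1)$ satisfies, against every oblivious adversary,*

$$\mathbb P\big(R_T(u_1)>LB_J\big)\le\tfrac18\qquad\text{and}\qquad\mathbb P\big(R_T(u_0)>LB_k\big)\le\delta_k\quad\text{for all }k\le J.$$

*Then*

$$\sum_{k=1}^J\min\Big\{\ln\frac1{\delta_k},\frac{B_k}8\Big\}\le C_0\frac{B_J^2}{Td}+J\ln(11J^2).$$

To see where the sum comes from, let action $1$ be better by $\Delta\approx B_J/T$. A reversal of this advantage lasting about $d\ln(1/\delta_k)/\Delta^2$ episodes goes unnoticed with probability $\delta_k$. During such a stretch, the learner can only risk about what it has already earned. Its earnings therefore need a full stretch to double from $B_{k-1}$ to $B_k$, and all $J$ stretches must fit into $T$ episodes.

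An adaptive adversary can attempt a reversal at every doubling. This has a cost even at constant confidence.

**Theorem 3.2.** *Assume (2). Suppose that an algorithm on $\mathcal M(d,1)$ satisfies, against every adversary, $\mathbb P(R_T(u_1)>LB_J)\le1/8$ and $\mathbb P(R_T(u_0)>LB_1)\le1/8$. Then*

$$J\ln\frac J{48000}\le3C_0\frac{B_J^2}{Td}.$$

These two bounds, together with a standard argument on many actions, account for every term of (1).

**Theorem 3.3.** *Fix $L$, $T$ and a profile satisfying (2). If on every instance with horizon $L$ some algorithm meets the profile with slack $1$, then $\Gamma$ is at most a universal constant.*

The lower bounds allow the learner to know $\pi_C$, so they also hold when it is unknown.

## 4 Pessimistic Algorithm with a Safety Margin

### 4.1 Algorithm

The algorithm runs one relative entropy learner on each polytope $\mathcal Q(d_k)$ and mixes their occupancy measures. Before updating the mixture, it penalizes each learner in proportion to that learner's current weight, up to a cap. The accumulated penalty is a *margin* that absorbs estimation errors. The penalty rate is lowered only after enough margin has been collected.

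We first treat profiles for which, at every level $k$,

$$B_k\le T/2,\qquad Td_k(\ln d_k+\Lambda_k)\le B_k^2,\tag{3}$$

where $\lambda_{k,m}=\ln(10k^3/\delta_m)$ and $\Lambda_k=\sum_{m\le k}\lambda_{k,m}$. For $1\le m\le k$, define

$$\eta_k=\frac{B_k}{Td_k},\qquad H_{k,m}=4^{m-k}B_k,\qquad\theta_{k,m}=4\sum_{l=m}^k\frac{\lambda_{k,l}}{H_{k,l}}.$$

Let $\mathcal K=\{k\le J:\mathcal Q(d_k)\ne\emptyset\}$. We use the divergences

$$D(q\|q')=\sum_i\Big(q(i)\ln\frac{q(i)}{q'(i)}-q(i)+q'(i)\Big),\qquad D_\eta(p\|p')=\sum_{k\in\mathcal K}\frac1{\eta_k}\Big(p_k\ln\frac{p_k}{p'_k}-p_k+p'_k\Big).$$

---

**Algorithm 1** Relative Entropy Policy Search with Margins

1. For $k\in\mathcal K$, set $q_1^k=\arg\min_{q\in\mathcal Q(d_k)}D(q\|\mu)$, $\ p_{1,k}=4^{-k}$ and $M_{0,k}=0$.
2. For $t=1,\dots,T$:
   1. Play a policy with occupancy measure $q_t=\sum_kp_{t,k}q_t^k+(1-\sum_kp_{t,k})\mu$.
   2. Set $\widehat r_t(i)=r_t(i)/\mu(i)$ if the colleague visits $i$, and $\widehat r_t(i)=0$ otherwise.
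   3. For each $k\in\mathcal K$, let the *phase* $m_{t,k}$ be the least $m\in\{1,\dots,k-1\}$ with $M_{t-1,k}<H_{k,m}$, or $k$ if there is none. Set
   $$y_{t,k}=\langle q_t^k,\widehat r_t\rangle/L,\qquad\beta_{t,k}=\min\{1,\ \theta_{k,m_{t,k}}\,p_{t,k}\,d_k\},$$
   $$g_{t,k}=y_{t,k}\mathbb 1\{\beta_{t,k}<1\}-2\beta_{t,k},\qquad M_{t,k}=M_{t-1,k}+p_{t,k}\beta_{t,k}.$$
   4. For each $k\in\mathcal K$, set $\widetilde q^{\,k}(i)=q_t^k(i)(1+\eta_k\widehat r_t(i))$ and $\widetilde p_k=p_{t,k}(1+\eta_kg_{t,k})$. Update
   $$q_{t+1}^k=\arg\min_{q\in\mathcal Q(d_k)}D(q\|\widetilde q^{\,k}),\qquad p_{t+1}=\arg\min_{p\ge0,\ \sum_kp_k\le1}D_\eta(p\|\widetilde p).$$

---

Condition (3) forces $J=\mathcal O(\ln T)$. Each projection is a convex program with linear constraints.

### 4.2 Regret Upper Bound

**Theorem 4.1.** *Under (3), Algorithm 1 meets the profile with slack $44$ on every instance. Consequently, every profile can be met on every instance with slack $88\sqrt\Gamma$.*

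The bound has no explicit dependence on the number of states or actions, and it permits comparators chosen in hindsight. In the range (2), Theorems 3.3 and 4.1 show that $\Gamma$ decides feasibility up to universal constants.

## 5 Optimal Rates

### 5.1 Known Confidence

For $\delta\in(0,1/8]$, let

$$\phi_\delta(d)=\sqrt{d\,\ln(ed)\,\ln\frac{\ln(ed)}\delta}.$$

**Corollary 5.1.** *There are universal constants $C,c,d_*>0$ such that the following hold for every $\delta\in(0,1/8]$.*

*(i) On every instance, an algorithm that is given $\delta$ ensures, with probability at least $1-\delta$, that $R_T(u)\le CL\sqrt T\,\phi_\delta(d(u))$ for all $u$ simultaneously.*

*(ii) Let $d\ge d_*$, and let $T$ be sufficiently large in terms of $d$ and $\delta$. No algorithm on $\mathcal M(d,1)$ satisfies, against every adversary, both*

$$\mathbb P\Big(R_T(u_0)>Ld^{1/4}\sqrt{T\ln(1/\delta)}\Big)\le\delta\quad\text{and}\quad\mathbb P\Big(R_T(u_1)>cL\sqrt T\,\phi_\delta(d)\Big)\le\tfrac18.$$

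*If $\delta\le(\ln d)^{-5}$, this is impossible even against oblivious adversaries.*

So the rate in (i) cannot be improved for large $d$, even by giving up a factor $d^{1/4}$ against the well-covered comparator.

The product of logarithms needs both adaptation to the comparator and changing rewards. For one prescribed $d\ge2$, Theorem 4.1 with $J=1$ gives $\mathcal O(L\sqrt{Td\ln(d/\delta)})$. For i.i.d. rewards, standard offline techniques give that smaller rate without knowing $d$.

**Proposition 5.2.** *Suppose that the reward vectors are i.i.d. and drawn in advance. On every instance, an algorithm that is given $\delta\in(0,1/8]$ ensures, for each fixed $u$ and with probability at least $1-\delta$, that $R_T(u)=\mathcal O\big(L\sqrt{Td(u)\ln(d(u)/\delta)}\big)$.*

### 5.2 Unknown Confidence

Call a pair $\alpha,\nu>0$ *attainable* if there is a constant $C$ with the following property. For every instance and every $T$, a single algorithm satisfies

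$$\mathbb P\Big(R_T(u)>CL\sqrt T\,d(u)^\alpha\ln^\nu(1/\delta)\Big)\le\delta$$

for all adversaries, all $u$ and all $\delta\in(0,1/8]$.

**Corollary 5.3.** *The pair $(\alpha,\nu)$ is attainable if and only if*

$$\frac1\alpha+\frac1\nu\le2.$$

*Necessity already holds on the instances $\mathcal M(d,1)$, for any fixed $L$ and oblivious adversaries.*

For exponential tails ($\nu=1$), the best exponent is $\alpha=1$. Every $\alpha>1/2$ is possible with a heavier tail. Sub-Gaussian tails ($\nu=1/2$) are incompatible with any polynomial dependence on $d$.

**Remark 5.4.** P-REPS does not take $\delta$ as input. With $\eta=1/\sqrt T$, Theorem 4.1 of Anonymous (2023) would therefore give $(\alpha,\nu)=(1,1/2)$ on $\mathcal M(d,1)$ with $L=1$. By Corollary 5.3, no algorithm satisfies that bound for all $\delta$. The proof given there applies the Azuma–Hoeffding inequality to $\langle q_t-q^*,\ell_t-\widetilde\ell_t\rangle$ with increment bound $L$, although this quantity contains importance weights. When $\delta$ is given, Corollary 5.1(i) recovers the stated rate and improves its dependence on $d$.

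## 6 Conclusions and Future Works

We characterized, up to universal constants and in the range (2), the high-probability regret profiles that can be met on all adversarial MDPs with known transitions and a known colleague. The confidence required at each regret level is charged to every higher level.

Three questions remain. The first is whether the same profiles can be met when the colleague is unknown. The second is whether oblivious adversaries can force the terms $\ln k$ in (1). The third is how the characterization changes on a particular MDP, since ours concerns the worst case over instances.

## A Related Work

**Learning with Off-Policy Feedback.** The model and the dissimilarity come from Gabbianelli et al. (2023) and Anonymous (2023). Bacchiocchi et al. (2024) give pessimistic algorithms for the MDP setting, and a lower bound in terms of the dissimilarity of the best policy in hindsight. Our lower bounds instead couple the guarantees against different comparators at different confidence levels. Remark 5.4 concerns only the statement in Anonymous (2023). Proposition 5.2 is included for comparison. It follows the coverage-dependent tuning of Gabbianelli et al. (2024) and uses the logarithmic estimator studied by Sakhi et al. (2024).

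**Regret Tails and Trade-offs.** For on-policy adversarial bandits, Gerchinovitz and Lattimore (2016) show that algorithms not given $\delta$ must have a worse dependence on it. Simchi-Levi et al. (2023) characterize trade-offs between expected regret and its tail in stochastic bandits. Lattimore (2015) studies unequal expected-regret guarantees across arms. Our change of measure is the second-moment argument behind the inequality of Brown and Low (1996). The necessity in Corollary 5.3 uses only the last summand of Theorem 3.1 and is close in spirit to these two-point arguments. Corollary 5.1(ii) needs the accumulation over levels, which to our knowledge is new.

**Comparator-Adaptive Online Learning.** Adapting to the norm of a comparator costs the square root of a logarithm (Orabona, 2013). In stochastic optimization, Carmon and Hinder (2024) prove a high-probability lower bound in which an iterated logarithm is added to $\ln(1/\delta)$. Zhang and Cutkosky (2022) obtain high-probability upper bounds, up to logarithmic factors, by adding penalties that cancel the learner's own martingale error. Our margins build on that idea, with a schedule chosen to match (1). We also use the Prod update (Cesa-Bianchi et al., 2007), applied off-policy by Gabbianelli et al. (2023), and weighted-entropy aggregation (Bubeck et al., 2017; Chen et al., 2021).

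## B Lower Bounds

All appendices use the following form of Ville's inequality. If $(\xi_t)$ is adapted and each $e^{\xi_t}$ has conditional expectation at most $1$ given the past, then

$$\mathbb P\Big(\exists n:\sum_{t\le n}\xi_t>\lambda\Big)\le e^{-\lambda}.\tag{4}$$

### B.1 Reward Construction

Condition (2) implies $B_1\ge10^6$ and $J\le T$. Set

$$\Delta=\frac{6B_J}T\le\frac1{32},\qquad\kappa=\frac{432\Delta^2}d\le\frac14,\qquad\text{so that}\quad\kappa T=C_0\frac{B_J^2}{Td}.$$

The adversary fixes an action $a\ge1$. In episode $t$ it chooses $s_t\in\{1,0,-8\}$ and then draws a fresh uniform $U_t\in[0,1]$. It sets

$$z_t(a)=\mathbb 1\{U_t\le\tfrac12+s_t\Delta\},\qquad z_t(b)=\mathbb 1\{U_t\le\tfrac12\}\quad\text{for }b\ne a.$$

For every action $b$, the pair $(x_0,b)$ and all pairs in corridor $b$ receive reward $z_t(b)$. The feedback thus amounts to the colleague's first action and its reward.

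In this appendix, write $p_t=q_t(x_0,a)$ and $w_t=z_t(a)-z_t(0)$. For every $n$,

$$R_n(u_0)/L=-\sum_{t\le n}p_tw_t,\qquad R_n(u_a)/L=\sum_{t\le n}(1-p_t)w_t.$$

**Lemma B.1.** *Let $v_t\in[-1,1]$ be determined before $U_t$ is drawn, and let $x>0$. With probability at least $1-e^{-x/2}$, for all $n$,*

$$\sum_{t\le n}v_tw_t\ge\Delta\sum_{t\le n}\Big(s_tv_t-\frac{|s_tv_t|}2\Big)-x.$$

*Proof.* Conditionally, $w_t$ has mean $s_t\Delta$ and second moment $|s_t|\Delta$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the conditional mean of $e^{-v_tw_t/2}$ is at most $\exp(-\Delta s_tv_t/2+\Delta|s_tv_t|/4)$. Apply (4). □

**Lemma B.2.** *Let $E$ be determined by the learner's random seed and the feedback of the first $N$ episodes. Let $\mathbb P$ and $\mathbb P'$ correspond to deterministic schedules $s$ and $s'$. Suppose that these differ in at most $n$ of the first $N$ episodes, and that $s_t=1$ in each such episode. Then $\mathbb P'(E)\ge e^{-\kappa n}\,\mathbb P(E)^2$.*

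*Proof.* The feedback is independent across episodes and independent of the seed. Where the schedules differ, put $h=\frac12+s'_t\Delta\in[\frac14,\frac12]$. The likelihood ratio of that episode's feedback has second moment, under $\mathbb P'$,

$$1+\frac1d\cdot\frac{(1-s'_t)^2\Delta^2}{h(1-h)}\le1+\kappa.$$

The full likelihood ratio therefore has second moment at most $e^{\kappa n}$. The Cauchy–Schwarz inequality concludes the proof. □

**Lemma B.3.** *If $\mathbb P(R_T(u_a)>LB_J)\le1/8$ under the schedule $s\equiv1$, then $\sum_tp_t\ge5T/8$ with probability at least $3/4$.*

*Proof.* Use Lemma B.1 with $v_t=1-p_t$ and $x=B_J/8$. With probability at least $7/8-e^{-B_J/16}\ge3/4$, we have $\frac\Delta2\sum_t(1-p_t)\le\frac98B_J$. This is $\sum_t(1-p_t)\le3T/8$. □

### B.2 Proof of Theorem 3.1

Let $\lambda_k=\min\{\ln(1/\delta_k),B_k/8\}$ and $\ell_k=\lambda_k-\ln(8J^2)$. Suppose that the conclusion fails. Since $\ln(11/8)\ge\kappa$, we get $\sum_k\ell_k>\kappa(T+J)$. The integers $\max\{0,\lceil\ell_k/\kappa\rceil-1\}$ then sum to at least $T$. Hence $[T]$ splits into consecutive, possibly empty, blocks $I_1,\dots,I_J$ such that

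$$\kappa|I_k|<\ell_k\qquad\text{whenever }I_k\ne\emptyset.$$

Put $S_0=0$ and $S_k=\Delta\sum_{t\in I_1\cup\dots\cup I_k}p_t$. Let $\mathbb P_+$ correspond to $s\equiv1$. By Lemma B.3, $\mathbb P_+(S_J>B_J)\ge3/4$. On that event there is a first index $k$ with $S_k>B_k$. So, for some fixed $k$, the event

$$E=\{S_{k-1}\le B_k/2,\ S_k>B_k\}$$

has $\mathbb P_+(E)\ge1/(2J)$. In particular, $I_k\neq\emptyset$.

Let $\mathbb P_k$ correspond to the schedule with $s_t=1$ before $I_k$, $s_t=-8$ on $I_k$, and $s_t=0$ afterwards. The event $E$ does not depend on feedback after $I_k$. Lemma B.2 therefore gives

$$\mathbb P_k(E)\ge\frac{e^{-\kappa|I_k|}}{4J^2}>2e^{-\lambda_k}.$$

Apply Lemma B.1 under $\mathbb P_k$ with $v_t=-p_t$ and $x=B_k/4$. Outside an event of probability at most $e^{-B_k/8}\le e^{-\lambda_k}$,

$$R_T(u_0)/L\ge4(S_k-S_{k-1})-\tfrac32S_{k-1}-\tfrac14B_k.$$

On $E$, the right-hand side exceeds $(4-\frac{11}4-\frac14)B_k=B_k$. Thus $\mathbb P_k(R_T(u_0)>LB_k)>e^{-\lambda_k}\ge\delta_k$, a contradiction. □

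### B.3 Proof of Theorem 3.2

Let $n=\lceil2T/J\rceil\le3T/J$, $\varepsilon=1/3000$ and $S(t)=\Delta\sum_{t'\le t}p_{t'}$. Set $\tau_0=0$. For $1\le k\le J$, let $\tau_k$ be the first $t\le T$ with $S(t)>B_k$, or $\infty$ if there is none. The finite $\tau_k$ satisfy $S(\tau_k)\le B_k+1$, so they are strictly increasing.

The adversary draws independent Bernoulli$(\varepsilon)$ variables $\sigma_1,\dots,\sigma_J$. It uses $s_t=-8$ if, for some $k$,

$$\sigma_k=1\qquad\text{and}\qquad\tau_{k-1}<t\le\min\{\tau_k,\tau_{k-1}+n\}.$$

Otherwise it uses $s_t=1$. This rule depends only on the coins and on the policies before episode $t$. Define

$$E_k=\big\{\tau_k\le\min\{T,\tau_{k-1}+n\}\big\},\qquad F_k=E_k\cap\{\sigma_k=1\},\qquad F=\bigcup_kF_k.$$

**Step 1: $F$ is unlikely.** Apply Lemma B.1 with $v_t=-p_t$ and $x=B_1/8$. On its event, $F_k$ implies

$$R_{\tau_k}(u_0)/L\ge4S(\tau_k)-\tfrac{11}2S(\tau_{k-1})-\tfrac18B_1>\tfrac54B_k-\tfrac{11}2-\tfrac18B_1>B_1.$$

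Consider the adversary that follows the same rule until $R_t(u_0)$ first exceeds $LB_1$, and uses $s_t=0$ from then on. It preserves that regret until episode $T$. Applying the hypothesis to this adversary gives $\mathbb P(F)\le1/8+e^{-B_1/16}$.

**Step 2: many $E_k$ occur.** Let $N$ count the episodes with $s_t=-8$. Then $\mathbb EN\le\varepsilon Jn\le T/1000$, so $\mathbb P(N>T/100)\le1/10$. Lemma B.1 with $v_t=1-p_t$ and $x=B_J/8$ gives, with probability at least $1-e^{-B_1/16}$,

$$R_T(u_1)/L\ge\tfrac12\big(6B_J-S(T)\big)-\tfrac{25}2\Delta N-\tfrac18B_J.$$

If also $N\le T/100$ and $R_T(u_1)\le LB_J$, then $S(T)\ge\frac94B_J$, and so $\tau_J\le T$. In that case at most $T/n\le J/2$ of the gaps $\tau_k-\tau_{k-1}$ exceed $n$. Together with Step 1,

$$\mathbb P\big(F\text{ fails and at least }J/2\text{ of the }E_k\text{ occur}\big)\ge1-\tfrac28-\tfrac1{10}-2e^{-B_1/16}\ge\tfrac12.\tag{5}$$

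**Step 3: change of measure at each doubling.** Let $\mathcal G_k$ be generated by the learner's seed, by $\sigma_1,\dots,\sigma_{k-1}$, and by the interaction through episode $\min\{\tau_{k-1},T\}$. It is independent of $\sigma_k$. Define

$$O_k=\{\tau_{k-1}\le T\}\setminus\bigcup_{l<k}F_l\in\mathcal G_k,\qquad\zeta_k=\mathbb 1_{O_k}\,\mathbb P(E_k\mid\mathcal G_k,\sigma_k=0).$$

Given $\mathcal G_k$, the event $E_k$ is determined by the feedback of at most $n$ further episodes, and it does not depend on feedback after $\tau_k$. Its conditional probabilities for $\sigma_k=0$ and $\sigma_k=1$ therefore equal those under the constant continuations $s\equiv1$ and $s\equiv-8$, respectively. Applying Lemma B.2 conditionally,

$$\mathbb P(F_k\cap O_k\mid\mathcal G_k)\ge\varepsilon e^{-\kappa n}\zeta_k^2.$$

By (5), we also have

$$\sum_k\mathbb E\zeta_k\ge\sum_k\mathbb P\big(O_k\cap E_k\cap\{\sigma_k=0\}\big)\ge J/4.$$

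The events $F_k\cap O_k$ are disjoint. Hence, by Cauchy–Schwarz,

$$1\ge\varepsilon e^{-\kappa n}\sum_k\mathbb E\zeta_k^2\ge\varepsilon e^{-\kappa n}\frac J{16}.$$

It follows that $\ln(J/48000)\le\kappa n\le3\kappa T/J$. □

### B.4 Proof of Theorem 3.3

Every initial segment of the profile satisfies the hypotheses. It therefore suffices to bound the term $j=J$ of (1). Write $d=d_J$ and $Z=B_J^2/(Td)$.

**Bound on $\ln d$.** If $d\le64$, then $Z\ge1/64$ by (2). Otherwise, consider $\mathcal M(d,K)$ with $K=\lfloor d/2\rfloor\ge d/4$.

The events $\{\sum_tq_t(x_0,a)>T/2\}$, for $a=1,\dots,K$, are disjoint. Under $s\equiv0$, one of them has probability at most $1/K$. For that action $a$ and $s\equiv1$, the same event has probability at least $3/4$, by Lemma B.3. Lemma B.2 yields

$$C_0Z\ge\ln(9K/16)\ge\tfrac12\ln d.$$

In both cases $\ln d=\mathcal O(Z)$. In particular, $Z$ is at least a positive universal constant.

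**Bound on $\sum_k\ln k$.** Theorem 3.2 applies on $\mathcal M(d,1)$, because $u_0\in\mathcal Q(d_1)$ and $u_1\in\mathcal Q(d_J)$. For $J\ge48000^2$ it gives $J\ln(2J)=\mathcal O(Z)$. For smaller $J$, this follows from the constant lower bound on $Z$.

**Bound on $\sum_k\ln(1/\delta_k)$.** First apply Theorem 3.1 on $\mathcal M(2,1)$ with the single level $B_k$. By (2),

$$\min\{\ln(1/\delta_k),B_k/8\}\le C_0B_k^2/(2T)+\ln11<B_k/8.$$

So each minimum equals $\ln(1/\delta_k)$. Now apply Theorem 3.1 on $\mathcal M(d,1)$ with all $J$ levels. It gives $\sum_k\ln(1/\delta_k)\le C_0Z+J\ln(11J^2)=\mathcal O(Z)$. □

## C Pessimistic Algorithm with a Safety Margin

### C.1 Regret Decomposition

Assume (3). Write $\rho_t(q)=\langle q,r_t\rangle/L\in[0,1]$ and $\rho_{t,k}=\rho_t(q_t^k)$. Since $q_t^k\in\mathcal Q(d_k)$,

$$0\le y_{t,k}\le d_k,\qquad\mathbb E_ty_{t,k}=\rho_{t,k},\qquad\mathbb E_ty_{t,k}^2\le d_k.\tag{6}$$

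The parameters satisfy

$$\eta_kd_k\le\tfrac12,\qquad\eta_kd_kT=B_k,\qquad\frac{\ln d_k+\Lambda_k}{\eta_k}\le B_k,\qquad\Lambda_k\ge4k,\qquad H_{k,1}=\frac{B_1^2}{B_k}\ge1.\tag{7}$$

We use the Pythagorean inequality for Bregman projections (see Cesa-Bianchi and Lugosi, 2006, Chapter 11). It says that if $q'$ is the projection of $\widetilde q$ onto a compact convex set containing $u$, then $D(u\|q')\le D(u\|\widetilde q)$. The same holds for $D_\eta$.

Levels outside $\mathcal K$ impose no requirement. Fix $j\in\mathcal K$ and put $\lambda=\lambda_{j,j}$, so that $e^{-\lambda}\le\delta_j/10$. Rewards are nonnegative, so $\rho_t(q_t)\ge\sum_kp_{t,k}\rho_{t,k}$. Therefore

$$\frac{R_T(u)}L\le\underbrace{\sum_t\big(\rho_t(u)-y_{t,j}\big)}_{①}+\underbrace{\sum_t\big(y_{t,j}-\langle p_t,g_t\rangle\big)}_{②}+\underbrace{\sum_t\sum_kp_{t,k}(g_{t,k}-\rho_{t,k})}_{③}.$$

**Bound on ①.** We start with a standard PAC-Bayesian step.

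**Lemma C.1.** *If $d(u)<\infty$, then $D(u\|\mu)\le L\ln d(u)$. Moreover, suppose that $\mathbb Ee^{\Phi(i)}\le1$ for each $i$ with $\mu(i)>0$, and let $x>0$. With probability at least $1-e^{-x}$, all $u\in\Delta(P)$ with $d(u)<\infty$ satisfy $\langle u,\Phi\rangle/L\le\ln d(u)+x$.*

*Proof.* Jensen's inequality for the distribution $u/L$, together with $u(i)\le1$, gives

$$\frac{D(u\|\mu)}L\le\ln\sum_i\frac{u(i)^2}{L\mu(i)}\le\ln d(u),\qquad\frac{\langle u,\Phi\rangle-D(u\|\mu)}L\le\ln\sum_i\frac{\mu(i)}Le^{\Phi(i)}.$$

The last sum does not depend on $u$ and has mean at most $1$. Apply Markov's inequality. □

**Lemma C.2.** *With probability at least $1-e^{-\lambda}$, we have $①\le3B_j$ for all $u\in\mathcal Q(d_j)$.*

*Proof.* Write $\eta=\eta_j$ and $\psi_t(i)=\ln(1+\eta\widehat r_t(i))$. The Pythagorean inequality gives

$$D(u\|q_{t+1}^j)\le D(u\|q_t^j)-\langle u,\psi_t\rangle+\eta Ly_{t,j},\qquad D(u\|q_1^j)\le D(u\|\mu)\le L\ln d_j.$$

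Summing over $t$,

$$\frac1L\sum_t\langle u,\psi_t\rangle\le\eta\sum_ty_{t,j}+\ln d_j.$$

Since $1/(1+x)\le1-x+x^2$ for $x\ge0$, every $i$ with $\mu(i)>0$ satisfies

$$\mathbb E_te^{\eta r_t(i)-\psi_t(i)}\le e^{\eta r_t(i)}\big(1-\eta r_t(i)+\eta^2/\mu(i)\big)\le e^{\eta^2/\mu(i)}.\tag{8}$$

So Lemma C.1 applies to $\Phi(i)=\sum_t(\eta r_t(i)-\psi_t(i))-T\eta^2/\mu(i)$. On its event, with $x=\lambda$,

$$\eta\sum_t\rho_t(u)\le\eta\sum_ty_{t,j}+T\eta^2d_j+2\ln d_j+\lambda.$$

Divide by $\eta$ and use (7). □

**Bound on ②.** The sum over levels in (1) enters through the total penalty.

**Lemma C.3.** *Surely, $\sum_t\beta_{t,j}\le8B_j$.*

*Proof.* During a phase $m<j$, the margin grows by at most $H_{j,m}+1\le2H_{j,m}$. In that phase, $\beta_{t,j}^2\le\theta_{j,m}d_j\,p_{t,j}\beta_{t,j}$. Hence

$$\sum_{t:\,m_{t,j}<j}\beta_{t,j}^2\le2d_j\sum_{m<j}\theta_{j,m}H_{j,m}\le8d_j\sum_{l\le j}\lambda_{j,l}\sum_{m\le l}4^{m-l}\le\frac{32}3d_j\Lambda_j.$$

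By Cauchy–Schwarz and (3), these episodes contribute at most $4B_j$ to $\sum_t\beta_{t,j}$. In phase $j$, we have $\beta_{t,j}\le\theta_{j,j}d_j=4\lambda d_j/B_j$. By (3), that phase contributes at most $4B_j$ as well. □

**Lemma C.4.** *With probability at least $1-e^{-\lambda}$, we have $②\le38B_j$.*

*Proof.* Since $d_k\ge2$, (7) gives $\eta_kg_{t,k}\ge-1/2$. Let $e_j$ be the $j$-th unit vector. The Pythagorean inequality gives

$$D_\eta(e_j\|p_{t+1})\le D_\eta(e_j\|p_t)-\frac{\ln(1+\eta_jg_{t,j})}{\eta_j}+\langle p_t,g_t\rangle.$$

By (7), $1/\eta_k\le B_k/(4k)$. Therefore

$$D_\eta(e_j\|p_1)\le\frac{j\ln4}{\eta_j}+\sum_k\frac{4^{-k}}{\eta_k}\le\frac{B_j}2+\frac{B_0}4\le B_j.$$

Sum over $t$, using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Since $g_{t,j}^2\le y_{t,j}^2+4$ and $4\eta_jT\le2B_j$, we obtain

$$②\le3B_j+2\sum_t\beta_{t,j}+\sum_tW_t,\qquad\text{where }W_t=y_{t,j}\mathbb 1\{\beta_{t,j}=1\}+\eta_jy_{t,j}^2.$$

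We have $0\le W_t\le2d_j$. The penalty $\beta_{t,j}$ is determined before episode $t$, so (6) gives $\mathbb E_tW_t\le\beta_{t,j}+\eta_jd_j$. By Lemma C.3, $\sum_t\mathbb E_tW_t\le9B_j$.

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E_te^{W_t/(2d_j)}\le e^{\mathbb E_tW_t/d_j}$. By (4), with probability at least $1-e^{-\lambda}$,

$$\sum_tW_t\le18B_j+2d_j\lambda\le19B_j,$$

where the last step uses $d_j\lambda\le B_j^2/T\le B_j/2$. The total is $(3+16+19)B_j$. □

**Bound on ③.** This is where the margins are used. The estimation errors of the learners above level $j$ must cost no more than the level-$j$ budget.

**Lemma C.5.** *With probability at least $1-e^{-\lambda}-\delta_j/10$, we have $③\le3B_j$.*

*Proof.* We use the following consequence of $e^x\le1+x+x^2$ on $[0,1]$. If $0\le\theta Y\le1$, then

$$\mathbb E_te^{\theta(Y-\mathbb E_tY)}\le e^{\theta^2\mathbb E_tY^2}.\tag{9}$$

*Levels $k\le j$.* The variable $Y_t=\sum_{k\le j}p_{t,k}y_{t,k}$ lies in $[0,d_j]$ and has $\mathbb E_tY_t\le1$. Hence $\mathbb E_tY_t^2\le d_j$. Apply (9) with $\theta=\eta_j$, and then (4). With probability at least $1-e^{-\lambda}$,

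$$\sum_t(Y_t-\mathbb E_tY_t)\le\eta_jd_jT+\lambda/\eta_j\le2B_j.$$

Since $g_{t,k}\le y_{t,k}$, these levels contribute at most $2B_j$ to ③.

*Levels $k>j$.* Fix $m\in\{j,\dots,k\}$ and write $\theta=\theta_{k,m}$. We claim that every episode with $m_{t,k}\le m$ satisfies

$$\mathbb E_t\exp\big(\theta p_{t,k}(g_{t,k}-\rho_{t,k}+\beta_{t,k})\big)\le1.$$

If $\beta_{t,k}=1$, the exponent is nonpositive. If $\beta_{t,k}<1$, then $\theta p_{t,k}d_k\le\beta_{t,k}<1$, because $\theta_{k,m}$ decreases in $m$. By (6) and (9),

$$\mathbb E_te^{\theta p_{t,k}(y_{t,k}-\rho_{t,k})}\le e^{\theta^2p_{t,k}^2d_k}\le e^{\theta p_{t,k}\beta_{t,k}}.$$

The claim follows, since $g_{t,k}+\beta_{t,k}=y_{t,k}-\beta_{t,k}$ in this case.

The phase $m_{t,k}$ is determined before episode $t$. So (4) gives, with probability at least $1-e^{-\lambda_{k,m}}$,

$$\sum_{t:\,m_{t,k}\le m}p_{t,k}(g_{t,k}-\rho_{t,k}+\beta_{t,k})\le\frac{\lambda_{k,m}}{\theta_{k,m}}\le\frac{H_{k,m}}4.\tag{10}$$

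The failure probabilities sum to at most $\sum_{k>j}\sum_{m=j}^k\delta_m/(10k^3)\le\delta_j/10$.

Suppose that all the inequalities (10) hold. Phases never decrease, so $m^*=m_{T,k}$ is the largest phase of level $k$. There are two cases.

- If $m^*\le j$, use (10) with $m=j$. Level $k$ contributes at most $H_{k,j}/4=2^{j-k}B_j/4$.
- If $m^*>j$, then $M_{T,k}\ge H_{k,m^*-1}=H_{k,m^*}/4$. By (10) with $m=m^*$, level $k$ contributes at most $H_{k,m^*}/4-M_{T,k}\le0$.

Together, the levels $k>j$ contribute at most $B_j/4$. □

### C.2 Proof of Theorem 4.1

Under (3), Lemmas C.2, C.4 and C.5 give $R_T(u)\le44LB_j$ for all $u\in\mathcal Q(d_j)$. The failure probability is at most $3e^{-\lambda}+\delta_j/10\le\delta_j$.

Now take any profile. Since $k\ln k\le k+\sum_{m\le k}\ln m$ and $\delta_m\le1/8$, we have $\Lambda_k\le4\sum_{m\le k}\ln(m/\delta_m)$. The rescaled levels $B'_k=2\sqrt\Gamma B_k$ therefore satisfy the second condition in (3).

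Run Algorithm 1 on the levels with $B'_k\le T/2$, or play $\pi_C$ if there are none. The remaining levels hold trivially, because $R_T(u)\le LT<2LB'_k$. □

## D Optimal Rates

### D.1 Proof of Corollary 5.1

**(i)** Take the profile

$$B_j=2^j\sqrt{T\ln(1/\delta)},\qquad d_j=\frac{4^j\ln(1/\delta)}{2j\ln(j/\delta)},\qquad\delta_j=\frac\delta{2j^2},$$

up to the first level $J$ with $B_J\ge T$. Then $d_1=2$ and $3/2\le d_{j+1}/d_j\le4$. The bracket in (1) is $\mathcal O(j\ln(j/\delta))$, so $\Gamma=\mathcal O(1)$. By Theorem 4.1 and a union bound, all levels hold together, with constant slack, with probability at least $1-\delta$.

Given $u$ with $d(u)<\infty$, let $j\ge1$ be the least index with $d_j\ge d(u)$. Then $d_j\le4d(u)$ and $j=\mathcal O(\ln(ed(u)))$. Consequently,

$$B_j^2=2Td_j\,j\ln(j/\delta)=\mathcal O\big(T\phi_\delta(d(u))^2\big).$$

If $j\le J$, use level $j$. Otherwise, use $R_T(u)\le LT\le LB_j$.

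**(ii)** Suppose that both guarantees hold with some $c\le1$. Set $B_1=d^{1/4}\sqrt{T\ln(1/\delta)}$, and let $J$ be the least index with $B_J\ge c\sqrt T\phi_\delta(d)$. For $d$ large in terms of $c$ alone,

$$\tfrac14\ln d\le J\le2\ln d,\qquad Z:=\frac{B_J^2}{Td}\le4c^2\ln(ed)\ln\frac{\ln(ed)}\delta.$$

For large $T$, condition (2) holds and $B_1/8\ge\ln(1/\delta)$. Theorem 3.2 gives $J\ln J=\mathcal O(Z)$ once $d$ is large. Theorem 3.1 with $\delta_k=\delta$ then gives $J\ln(1/\delta)=\mathcal O(Z)$. Hence $J\ln(J/\delta)=\mathcal O(Z)$ with a universal constant. This contradicts the last display if $c$ is a small enough universal constant.

If $\delta\le(\ln d)^{-5}$ and $d$ is large, then $\ln(11J^2)\le\frac12\ln(1/\delta)$ and $\ln(\ln(ed)/\delta)\le2\ln(1/\delta)$. Theorem 3.1 alone then gives the contradiction. □

### D.2 Proof of Proposition 5.2

Let $\bar r=\mathbb Er_1$ and $\bar\rho(q)=\langle q,\bar r\rangle/L$. For powers of two $n\in[1,T]$ and $d\in[2,2T]$, put

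$$\ell=\ln\frac{16d^2T}{n\delta},\qquad\eta=\sqrt{\frac\ell{nd}},\qquad V_{n,d}(q)=\frac1{\eta n}\Big(\frac1L\sum_{t\le n}\langle q,\psi_t\rangle-\ell\Big),$$

where $\psi_t(i)=\ln(1+\eta\widehat r_t(i))$. For $\mu(i)>0$, we have $\mathbb Ee^{\psi_t(i)-\eta\bar r(i)}\le1$. As in (8), we also have $\mathbb Ee^{\eta\bar r(i)-\psi_t(i)}\le e^{\eta^2/\mu(i)}$.

Using independence across episodes, apply Lemma C.1 in both directions with $x=\ell-\ln d$. The failure probabilities over all $(n,d)$ sum to at most $\delta/4$. Outside these failures,

$$\bar\rho(q)-3\sqrt{d\ell/n}\le V_{n,d}(q)\le\bar\rho(q)\qquad\text{for all }n,\ d\text{ and }q\in\mathcal Q(d).$$

In episodes $n+1,\dots,\min\{2n,T\}$, play the $q$ that maximizes $V_{n,d}(q)$ jointly over $d$ and $q\in\mathcal Q(d)$. Play arbitrarily in the first episode, or if all these sets are empty.

The claim is trivial if $d(u)>T$. Otherwise, choose $d$ on the grid with $d(u)\le d\le2d(u)$. Then

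$$\sum_t\big(\bar\rho(u)-\bar\rho(q_t)\big)\le1+\sum_n3\sqrt{nd\ln\frac{16d^2T}{n\delta}}=\mathcal O\Big(\sqrt{Td\ln(d/\delta)}\Big).$$

This sum differs from $R_T(u)/L$ by a martingale with increments in $[-2,2]$. By the Azuma–Hoeffding inequality, the difference is $\mathcal O(\sqrt{T\ln(1/\delta)})$ with probability at least $1-\delta/2$. □

### D.3 Proof of Corollary 5.3

**Sufficiency.** Take $B_j=2^j\sqrt T$, $d_j=2\cdot2^{j/\alpha}$ and $\ln(1/\delta_j)=3\cdot2^{j/\nu}$, up to the first level $J$ with $B_J\ge T$. The bracket in (1) is $\mathcal O_{\alpha,\nu}(2^{j/\nu})$. If $1/\alpha+1/\nu\le2$, it follows that $\Gamma=\mathcal O_{\alpha,\nu}(1)$.

Given $u$ with $d(u)<\infty$ and $\delta\le1/8$, let $j\ge1$ be the least index with $2^j\ge\max\{d(u)^\alpha,\ln^\nu(1/\delta)\}$. Then $d(u)\le d_j$ and $\delta_j\le\delta$. Apply Theorem 4.1 if $j\le J$, and the trivial bound otherwise. With probability at least $1-\delta$,

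$$R_T(u)=\mathcal O_{\alpha,\nu}\Big(L\sqrt T\max\{d(u)^\alpha,\ln^\nu(1/\delta)\}\Big).$$

Both terms in the maximum are at least $1$, so the maximum is at most their product.

**Necessity.** Suppose that the guarantee holds with a constant $C\ge1$. For any $J$, set

$$B_k=C\,2^\alpha(\ln8)^\nu\,2^k\sqrt T,\qquad\ln(1/\delta_k)=2^{k/\nu}\ln8,\qquad d=2\cdot2^{J/\alpha}.$$

For large $T$, condition (2) holds and $B_k/8\ge\ln(1/\delta_k)$ for every $k\le J$. On $\mathcal M(d,1)$, the guarantee gives both hypotheses of Theorem 3.1. Keeping only the last summand,

$$2^{J/\nu}\le\mathcal O_{C,\alpha,\nu}\big(2^{(2-1/\alpha)J}\big)+J\ln(11J^2).$$

Letting $J\to\infty$ yields $1/\nu\le2-1/\alpha$. □
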